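\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb R}
\newcommand{\Sg}{\mathcal S_g}
\newcommand{\Act}{{\mathcal A^\star}}
\newcommand{\KKT}{\mathcal X_{\mathrm{KKT}}}
\newcommand{\vn}{\mathbf v_{\mathrm{nom}}}
\newcommand{\bx}{\mathbf x}\newcommand{\bz}{\mathbf z}
\newcommand{\by}{\mathbf y}\newcommand{\bu}{\mathbf u}
\newcommand{\br}{\mathbf r}\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}\newcommand{\bg}{\mathbf g}
\newcommand{\ba}{\mathbf a}\newcommand{\bd}{\mathbf d}
\newcommand{\bq}{\mathbf q}\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
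\newcommand{\bK}{\mathbf K}\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}\newcommand{\zero}{\mathbf 0}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\blam}{\boldsymbol\lambda}\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bdel}{\boldsymbol\delta}\newcommand{\bl}{\boldsymbol\ell}

\title{A Direct Lyapunov Proof of Convergence for\\ Safe Output-Regulation Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe output-regulation flows solve nonlinear programs by applying
proportional--integral feedback to the equality constraints and a control
barrier function (CBF) filter to the inequalities. Ren, Liu, Wang, Su and Shi
proved that such a flow converges locally at an exponential rate even when the
Lagrange multipliers are not unique. Their proof combines a spectral analysis
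with a stability theorem for manifolds of equilibria. This paper gives a short
proof that needs only a first-order expansion and one explicit quadratic
Lyapunov function. The idea is to measure the integral state by the tangential
force it exerts, which takes the same value at all the equilibria concerned.
The constant-rank hypothesis is not needed. Adding one square to the Lyapunov
function covers the approximate flow, with a neighborhood and a rate independent
of the time-scale parameter. We also shorten the proof of convergence from a
connected component of the safe set, and obtain a rate for it.
\end{abstract}

\section{Introduction}

A constrained optimization algorithm that runs in feedback with a physical
system has two tasks. It must approach a Karush--Kuhn--Tucker (KKT) point, and it
must respect safety limits on the way. Classical primal--dual flows
\citep{Arrow1958} address the first task. The safe gradient flow of
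\citet{Allibhoy2024} addresses both, by passing the negative gradient through a
quadratic program built from control barrier functions (CBFs) \citep{Ames2017}.

\citet{Ren2026} keep only the inequalities in this program and treat the
equalities by proportional--integral feedback. They call the result the
inequality-CBF-filtered output-regulation (ICBF-OR) flow. Their main theorem
gives local exponential convergence without assuming that the equality gradients
and the active inequality gradients are jointly independent. The difficulty is
that the multipliers may then form a continuum, so that no single equilibrium is
asymptotically stable. Their proof differentiates the solution of the filter,
locates the spectrum of the Jacobian, shows that the zero eigenvalue is
semisimple, and matches its eigenspace with the tangent space of the equilibria.
It then invokes a nonlinear stability theorem for manifolds of equilibria, of the
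kind proved by \citet{Pruss2009}. We know of no other proof.

More elementary tools are available for convex problems with affine constraints.
\citet{Qu2019} obtain exponential stability of primal--dual flows from a
quadratic Lyapunov function with a cross term, assuming full row rank. The rank
condition can be removed by restricting the dual variable to the range of the
constraint matrix \citep{Alghunaim2020}. One can also work with the image of the
dual variable under the transposed matrix \citep{Condat2022}, and
\citet{Ozaslan2024} give a Lyapunov analysis of convex flows with a continuum of
equilibria.

In this paper, we show that these tools suffice for the nonconvex, filtered
flow. Two observations make this possible. Projection onto the tangent space of
the active inequalities eliminates the multiplier of the filter, so its
derivative is never computed. Moreover, an expansion in the primal variable alone
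has a remainder that is small relative to the \emph{primal} error, so a drift of
the multipliers does no harm. The contributions are as follows.
\begin{itemize}
\item We prove the local exponential convergence theorem of \citet{Ren2026} from
one explicit Lyapunov inequality, without spectral or invariant-manifold
arguments and without their constant-rank hypothesis
(Theorem~\ref{thm:local}).
\item We prove their safe-component theorem without regularity of the filter
multiplier and without an invariance principle. One hypothesis is dropped, and a
rate is obtained (Theorem~\ref{thm:global}).
\item We deduce their theorem on the approximate flow from the Lyapunov
inequality of the first item, with constants that are uniform in the time-scale
parameter (Theorem~\ref{thm:approx}).
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:flow} recall the problem and the flow.
Sections~\ref{sec:conv} and~\ref{sec:approx} state the results,
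Section~\ref{sec:disc} compares the proofs with earlier ones, and
Section~\ref{sec:concl} concludes. The proofs are in the appendices;
Appendix~\ref{app:local} contains the whole proof of the main theorem.

\medskip
\noindent\textit{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and
$\bA^\dagger$ for the Moore--Penrose inverse. Inequalities between vectors hold
entry by entry. An index set used as a subscript selects entries or rows. The
letter $C$ denotes a positive constant that may change from line to line.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

\subsection{Constrained Optimization Problem}

Let $f:\R^n\to\R$, $\bh:\R^n\to\R^p$ and $\bg:\R^n\to\R^m$ be of class $C^2$, and
let $\bH$ and $\bG$ be the Jacobians of $\bh$ and $\bg$. The problem is
\begin{equation}
\label{eq:problem}
\min_{\bx\in\R^n} f(\bx)\quad\text{s.t.}\quad
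\bh(\bx)=\zero,\quad \bg(\bx)\le\zero .
\end{equation}
Its safe set is $\Sg:=\{\bx:\bg(\bx)\le\zero\}$, and its Lagrangian is
$\mathcal L(\bx,\bz,\bmu):=f(\bx)+\bz^\top\bh(\bx)+\bmu^\top\bg(\bx)$. We call
$(\bx,\bz,\bmu)$ a KKT triple if $\bx$ is feasible and
\begin{equation}
\label{eq:kkt}
\nabla f(\bx)+\bH(\bx)^\top\bz+\bG(\bx)^\top\bmu=\zero,\qquad
\bmu\ge\zero,\qquad \mu_jg_j(\bx)=0\ \text{ for all }j .
\end{equation}
The primal parts of the KKT triples form the set $\KKT$.

\subsection{Local Assumptions}

Fix a KKT triple $(\bx^\star,\bz^\star,\bmu^\star)$. Put
$\mathcal A(\bx):=\{j:g_j(\bx)=0\}$ and
\[
\Act:=\mathcal A(\bx^\star),\qquad
\bA^\star:=\bG_\Act(\bx^\star),\qquad
\bH^\star:=\bH(\bx^\star),\qquad
\bQ^\star:=\nabla^2_{\bx\bx}\mathcal L(\bx^\star,\bz^\star,\bmu^\star).
\]

\begin{assumption}[Independent active inequalities]
\label{ass:licq}
The matrix $\bA^\star$ has full row rank.
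\end{assumption}

\begin{assumption}[Strict complementarity]
\label{ass:sc}
$\bmu^\star_\Act>\zero$.
\end{assumption}

\begin{assumption}[Local curvature]
\label{ass:curv}
For some $\kappa\ge0$, the matrix
$\bQ^\star+\kappa\bH^{\star\top}\bH^\star$ is positive definite on
$\ker\bA^\star$.
\end{assumption}

These are Assumptions 2--4 of \citet{Ren2026}. We omit their Assumption~1, which
asks that $\bH$ have constant rank near $\bx^\star$.

\section{The ICBF-OR Flow}
\label{sec:flow}

Fix a proportional gain $k_p>0$ and a symmetric positive definite integral gain
$\bK_i$. As in \citet{Ren2026}, let each $\alpha_j:\R\to\R$ be strictly
increasing and $C^1$, with $\alpha_j(0)=0$ and $\alpha_j'>0$ on $[0,\infty)$. Let
$\bal=(\alpha_1,\dots,\alpha_m)$ act componentwise, and put
\[
\ba(\bx):=\bal(-\bg(\bx)),\qquad
\vn(\bx,\bz):=-\nabla f(\bx)-\bH(\bx)^\top\bigl(\bz+k_p\bh(\bx)\bigr).
\]
The ICBF-OR flow has state $\bxi=(\bx,\bz)$ and reads
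\begin{equation}
\label{eq:flow}
\dot\bx=\bv^\star(\bx,\bz):=
\underset{\bv:\ \bG(\bx)\bv\le\ba(\bx)}{\arg\min}\
\tfrac12\|\bv-\vn(\bx,\bz)\|^2,
\qquad
\dot\bz=\bK_i\bh(\bx).
\end{equation}
The filter in \eqref{eq:flow} is a projection onto a polyhedron. Hence
$\bv=\bv^\star$ exactly when some multiplier $\blam$ satisfies
\begin{equation}
\label{eq:qp}
\bv=\vn-\bG^\top\blam,\qquad \bG\bv\le\ba,\qquad \blam\ge\zero,\qquad
\lambda_j\bigl(\nabla g_j^\top\bv-a_j\bigr)=0\ \text{ for all }j .
\end{equation}

Three facts follow at once. The filter is feasible on $\Sg$, because $\bv=\zero$
is admissible there. No solution leaves $\Sg$, because $\dot g_j\le a_j<0$
whenever $g_j>0$. Finally, $a_j$ has the sign of $-g_j$, so \eqref{eq:qp} with
$\bv=\zero$ and $\bh=\zero$ says precisely that $(\bx,\bz,\blam)$ is a KKT
triple. Thus the equilibria of \eqref{eq:flow} are the pairs that extend to KKT
triples.

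\section{Convergence Analysis}
\label{sec:conv}

We first state the main theorem, and then turn to initial states far from a KKT
point.

\subsection{Local Convergence}

Let $\bxi^\star:=(\bx^\star,\bz^\star)$. Let $\mathcal E^\star_{\mathrm D}$ be
the set of KKT triples with primal part $\bx^\star$, and let $\mathcal E^\star$
be its projection onto the $(\bx,\bz)$ coordinates. Thus $\mathcal E^\star$
consists of the equilibria with primal part $\bx^\star$.

Let $\bP:=\mathbf I-\bA^{\star\dagger}\bA^\star$ be the orthogonal projector onto
$\ker\bA^\star$. For $\bmu\ge\zero$ supported on $\Act$, the triple
$(\bx^\star,\bz,\bmu)$ satisfies \eqref{eq:kkt} if and only if
$\bH^{\star\top}(\bz-\bz^\star)+\bA^{\star\top}(\bmu-\bmu^\star)_\Act=\zero$.
Under Assumption~\ref{ass:licq}, this equation splits into
\begin{equation}
\label{eq:set}
\bP\bH^{\star\top}(\bz-\bz^\star)=\zero,\qquad
\bmu_\Act=\bmu^\star_\Act-(\bA^\star\bA^{\star\top})^{-1}
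\bA^\star\bH^{\star\top}(\bz-\bz^\star),
\end{equation}
which is the form in which \citet{Ren2026} define the two sets.

\begin{theorem}[Local exponential convergence]
\label{thm:local}
Let Assumptions~\ref{ass:licq}--\ref{ass:curv} hold, and let $k_p\ge\kappa$.
There are a neighborhood $\mathcal W$ of $\bxi^\star$ and constants $c,\beta>0$
with the following property. Each solution of \eqref{eq:flow} with
$\bxi(0)\in\mathcal W$ exists for all $t\ge0$, has a limit
$\bar\bxi\in\mathcal E^\star$, and obeys
\begin{equation}
\label{eq:main}
\|\bxi(t)-\bar\bxi\|\le c\,e^{-\beta t}\dist\bigl(\bxi(0),\mathcal E^\star\bigr),
\qquad t\ge0 .
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{Ren2026}, which also assumes constant rank,
$k_p>\kappa$ and $\bx(0)\in\Sg$. The proof follows the error vector
$\bw:=(\by,\bu,\br)$, where
\begin{equation}
\label{eq:w}
\by:=\bP(\bx-\bx^\star),\qquad
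\bu:=\bP\bH^{\star\top}(\bz-\bz^\star),\qquad
\br:=\bg_\Act(\bx).
\end{equation}
These are the tangential displacement, the tangential force of the integrator,
and the residual of the active inequalities. By \eqref{eq:set}, $\bw$ vanishes on
all of $\mathcal E^\star$, so the continuum of equilibria becomes a single point.
The pair $(\by,\bu)$ behaves as a damped oscillator, and the filter makes $\br$
decay by itself.

\subsection{Convergence in the Inequality-Feasible Set}

Let $\Sg^\star$ be the connected component of $\Sg$ that contains $\bx^\star$; it
is closed. In this subsection, as in \citet{Ren2026}, $\bh$ is the equality map
left after redundant equations have been discarded.

\begin{assumption}[Compactness and equality regularity]
\label{ass:reg}
The set $\mathcal F^\star:=\{\bx\in\Sg^\star:\bh(\bx)=\zero\}$ is compact, and
$\bH\bH^\top\succeq\sigma_h^2\mathbf I$ on $\Sg^\star$ for some $\sigma_h>0$.
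\end{assumption}

\begin{assumption}[Curvature along the flow]
\label{ass:gcurv}
There is $\kappa\ge0$ such that, at each point of $\Sg^\star\times\R^p$, some
multiplier $\blam$ in \eqref{eq:qp} satisfies
$\bv^{\star\top}(\bQ+\kappa\bH^\top\bH)\bv^\star\ge0$. Here $\bQ$ is
$\nabla^2_{\bx\bx}\mathcal L$ evaluated at $(\bx,\bz+k_p\bh(\bx),\blam)$.
\end{assumption}

\begin{assumption}[Boundary conditions]
\label{ass:bdry}
At each $\bx\in\Sg^\star$, one has $\bG_{\mathcal A(\bx)}\bH^\top\bh\ge\zero$, and
there is a vector $\bd_{\bx}$ with $\bH\bd_{\bx}=\zero$ and
$\bG_{\mathcal A(\bx)}\bd_{\bx}<\zero$.
\end{assumption}

We measure the failure of the KKT conditions on $\Sg^\star\times\R^p$ by
\begin{equation}
\label{eq:E}
E(\bxi):=\min_{\blam\ge\zero}\Phi(\bxi,\blam),\qquad
\Phi(\bxi,\blam):=\tfrac12\|\vn-\bG^\top\blam\|^2+\blam^\top\ba
+\tfrac12\bh^\top\bK_i\bh .
\end{equation}
The function $\Phi$ is convex in $\blam$, with gradient
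$\ba-\bG(\vn-\bG^\top\blam)$, so its minimizers are exactly the multipliers in
\eqref{eq:qp}. Its three terms are nonnegative. Hence $E\ge0$, and $E=0$ only at
equilibria.

\begin{theorem}[Safe-component convergence]
\label{thm:global}
Let Assumptions~\ref{ass:reg}--\ref{ass:bdry} hold, and let $k_p>\kappa$. Each
maximal solution of \eqref{eq:flow} starting in $\Sg^\star\times\R^p$ is bounded
and exists for all $t\ge0$. As $t\to\infty$,
\[
E(\bxi(t))=O(t^{-1/2})\qquad\text{and}\qquad
\dist\bigl(\bx(t),\KKT\cap\Sg^\star\bigr)\to0 .
\]
\end{theorem}

This contains Theorem~2 of \citet{Ren2026}. That theorem gives no rate, and also
assumes $\bz(0)=\zero$, a scalar gain $\bK_i$, and linear independence of the
binding constraints of the filter.

\section{The Approximate Implementation}
\label{sec:approx}

To avoid solving the filter, \citet{Ren2026} let its multiplier evolve on a time
scale $\tau>0$. The resulting A-ICBF-OR flow has state
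$\bxi_{\mathrm D}=(\bx,\bz,\blam)$, with $\blam\ge\zero$, and reads
\begin{equation}
\label{eq:aflow}
\dot\bx=\vn-\bG^\top\blam,\qquad
\dot\bz=\bK_i\bh,\qquad
\tau\dot\blam=\bigl[\bG\dot\bx-\ba\bigr]^+_{\blam}.
\end{equation}
Here $[b_j]^+_{\lambda_j}$ equals $b_j$ if $\lambda_j>0$ and $\max\{b_j,0\}$ if
$\lambda_j=0$. This is the projection of a locally Lipschitz vector field onto a
polyhedron. It therefore has absolutely continuous solutions, which continue as
long as they stay bounded \citep{Nagurney1996}.

\begin{theorem}[Uniform local exponential convergence]
\label{thm:approx}
Let Assumptions~\ref{ass:licq}--\ref{ass:curv} hold, and let $k_p\ge\kappa$.
There are a neighborhood $\mathcal W_{\mathrm D}$ of
$\bxi^\star_{\mathrm D}:=(\bx^\star,\bz^\star,\bmu^\star)$ and constants
$\tau^\ast,c,\beta>0$ with the following property. For every
$\tau\in(0,\tau^\ast]$, each solution of \eqref{eq:aflow} with
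$\bxi_{\mathrm D}(0)\in\mathcal W_{\mathrm D}$ and $\blam(0)\ge\zero$ has a limit
$\bar\bxi_{\mathrm D}\in\mathcal E^\star_{\mathrm D}$ and obeys
\[
\|\bxi_{\mathrm D}(t)-\bar\bxi_{\mathrm D}\|\le
c\,e^{-\beta t}\dist\bigl(\bxi_{\mathrm D}(0),\mathcal E^\star_{\mathrm D}\bigr),
\qquad t\ge0 .
\]
\end{theorem}

\begin{remark}
In Theorem~3 of \citet{Ren2026}, the neighborhood and the constants depend on
$\tau$. Uniformity also improves their safety estimate. As they observe,
$\tau\dot\lambda_j\ge\dot g_j-a_j$. So $g_j-\tau\lambda_j$ decreases whenever it
is positive, and $g_j\le\tau\lambda_j$ for all time if $\bx(0)\in\Sg$. By
Theorem~\ref{thm:approx}, the violation is therefore $O(\tau)$ on a set of
initial states that does not shrink as $\tau\to0$.
\end{remark}

\section{Discussion: Relations to Earlier Proofs}
\label{sec:disc}

The proof of Theorem~\ref{thm:local} begins as that of \citet{Ren2026} does, by
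fixing the binding set and separating tangential from normal directions. After
that, the choice of $\bu$ removes the zero eigenvalue from the problem. There is
no kernel to compute, no semisimplicity to prove and no tangent space to
identify. The nonlinear terms are absorbed in the single inequality
\eqref{eq:decay}, so no stability theorem is cited. The cross term in the
Lyapunov function is that of \citet{Qu2019}, and $\bu$ is a tangential version of
the range-space device recalled in the introduction. Recovering the neutral
variables by integrating a decaying velocity is the classical mechanism of the
Lyapunov--Malkin theorem \citep{Malkin1952}; \citet{Ren2026} finish in the same
way.

In Theorem~\ref{thm:global}, the function $E$ is the Lyapunov function of
\citet{Ren2026}; a value function of the filter is also used by
\citet{Allibhoy2024}. Writing $E$ as a minimum lets us freeze the multiplier
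when differentiating, which is the easy half of the envelope argument of
\citet{Danskin1966}. This replaces the proof that the multiplier is locally
Lipschitz. A penalization in the manner of \citet{Ioffe1979} replaces the
auxiliary restoration flow, and the identity \eqref{eq:average} replaces the
analysis of limit sets. The bound on the multipliers is the standard argument
associated with \citet{Gauvin1977}, and is unchanged from \citet{Ren2026}.

For Theorem~\ref{thm:approx}, \citet{Ren2026} carry out a second spectral
analysis and treat an initial time interval separately. We add the squared
tracking error of the multiplier to the Lyapunov function already at hand. This
is the composite construction for singularly perturbed systems
\citep{Saberi1984}. A two-time-scale analysis of a related flow, for monotone
problems with polyhedral constraints, is given by \citet{Allibhoy2025}.

\section{Conclusion}
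\label{sec:concl}

Nonunique multipliers cause no difficulty for the ICBF-OR flow once the integral
state is measured by its tangential force. One quadratic form then proves local
exponential convergence of both the exact and the approximate flow. The argument
still relies on strict complementarity to fix the binding set, and it would be
interesting to know whether a similar function works when that set can switch.

\appendix

\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

Let $\bw=(\by,\bu,\br)$ be as in \eqref{eq:w}, and put
\[
\be:=\bx-\bx^\star,\qquad
\bM:=\bQ^\star+k_p\bH^{\star\top}\bH^\star,\qquad
\bS:=\bP\bH^{\star\top}\bK_i\bH^\star\bP .
\]
We work on a closed ball $\mathcal B$ around $\bxi^\star$, which is shrunk
finitely many times. The symbols $O$ and $o$ refer to the limit
$\bxi\to\bxi^\star$.

\medskip
\noindent\emph{Step 1: The filter near $\bxi^\star$.}
By Assumption~\ref{ass:licq}, the usual active-set formulas
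\[
\blam^\circ_\Act:=(\bG_\Act\bG_\Act^\top)^{-1}(\bG\vn-\ba)_\Act,\qquad
\lambda^\circ_j:=0\ \ (j\notin\Act),\qquad
\bv^\circ:=\vn-\bG^\top\blam^\circ
\]
define $C^1$ functions on $\mathcal B$, and $\bG_\Act\bv^\circ=\ba_\Act$. At a
KKT triple $(\bx^\star,\bz,\bmu)$ we have $\vn=\bA^{\star\top}\bmu_\Act$ and
$\ba_\Act=\zero$, so $\blam^\circ=\bmu$ and $\bv^\circ=\zero$. With
Assumption~\ref{ass:sc}, this shows that
\begin{equation}
\label{eq:strict}
\lambda^\circ_j>0\quad(j\in\Act),\qquad
\nabla g_j^\top\bv^\circ-a_j<0\quad(j\notin\Act)
\end{equation}
at $\bxi^\star$, and hence on $\mathcal B$. Thus $(\bv^\circ,\blam^\circ)$ solves
\eqref{eq:qp}, which gives $\dot\bx=\bv^\circ$ and $\dot\br=\bal_\Act(-\br)$.
Since $\alpha_j'(0)>0$, there is $\gamma>0$ with
$\br^\top\dot\br\le-\gamma\|\br\|^2$ on $\mathcal B$.

\medskip
\noindent\emph{Step 2: The error equations.}
The $\bx$-Jacobian of $\vn(\bx,\bz)-\bG(\bx)^\top\blam$ is continuous in
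$(\bx,\bz,\blam)$ and equals $-\bM$ at $(\bx^\star,\bz^\star,\bmu^\star)$. Expand
about $\bx^\star$ with $(\bz,\blam)$ held fixed, use \eqref{eq:kkt}, and then set
$\blam=\blam^\circ(\bxi)$. Together with the expansion of $\bh$, this gives
\begin{equation}
\label{eq:taylor}
\begin{aligned}
\dot\bx&=-\bM\be-\bH^{\star\top}(\bz-\bz^\star)
-\bA^{\star\top}(\blam^\circ-\bmu^\star)_\Act+o(\|\be\|),\\
\dot\bz&=\bK_i\bH^\star\be+o(\|\be\|).
\end{aligned}
\end{equation}
Likewise $\br=\bA^\star\be+o(\|\be\|)$, so
$\be=\by+\bA^{\star\dagger}\br+o(\|\be\|)$. In particular, $\be=O(\|\bw\|)$.
Multiply the two lines of \eqref{eq:taylor} by $\bP$ and by
$\bP\bH^{\star\top}$, respectively. Since $\bP\bA^{\star\top}=\zero$, the
multiplier disappears:
\begin{equation}
\label{eq:osc}
\dot\by=-\bP\bM\by-\bu+\bdel_1,\qquad
\dot\bu=\bS\by+\bdel_2,\qquad
\bdel_1,\bdel_2=O(\|\br\|)+o(\|\bw\|).
\end{equation}
The vectors $\bP\dot\bx=\dot\by$, $\bA^\star\dot\bx=\dot\br+O(\|\be\|)$ and
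$\dot\bz$ are all $O(\|\bw\|)$. Therefore
\begin{equation}
\label{eq:speed}
\|\be\|+\|\dot\bxi\|\le C\|\bw\|\qquad\text{on }\mathcal B .
\end{equation}

\medskip
\noindent\emph{Step 3: The Lyapunov function.}
For constants $\varepsilon,\theta>0$, let
\[
V:=\tfrac12\|\by\|^2+\tfrac12\bu^\top\bS^\dagger\bu
+\varepsilon\,\by^\top\bu+\tfrac\theta2\|\br\|^2 .
\]
Since $\bK_i\succ0$, the vector $\bu$ lies in
$\range(\bP\bH^{\star\top})=\range\bS$, on which $\bS^\dagger$ is positive
definite. So, for small $\varepsilon$, the function $V$ lies between two positive
multiples of $\|\bw\|^2$. Moreover, $\bu^\top\bS^\dagger\bS=\bu^\top$ and
$\bP\bu=\bu$. When we differentiate $V$ using \eqref{eq:osc}, the terms
$\pm\by^\top\bu$ therefore cancel:
\[
\dot V=-\by^\top\bM\by
+\varepsilon\bigl(\by^\top\bS\by-\bu^\top\bM\by-\|\bu\|^2\bigr)
+\theta\,\br^\top\dot\br
+(\by+\varepsilon\bu)^\top\bdel_1
+(\bS^\dagger\bu+\varepsilon\by)^\top\bdel_2 .
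\]
As $\by\in\ker\bA^\star$ and $k_p\ge\kappa$, Assumption~\ref{ass:curv} gives
$\by^\top\bM\by\ge\nu\|\by\|^2$ for some $\nu>0$. Also
$|\bu^\top\bM\by|\le\frac12\|\bu\|^2+\frac12\|\bM\|^2\|\by\|^2$. Fix
$\varepsilon$ so small that, in addition,
$\varepsilon(\frac12+\|\bS\|+\frac12\|\bM\|^2)\le\nu$. Then
\[
\dot V\le-\tfrac\varepsilon2\bigl(\|\by\|^2+\|\bu\|^2\bigr)
-\theta\gamma\|\br\|^2+C_0\|\bw\|\|\br\|+o(\|\bw\|^2),
\]
where $C_0$ does not depend on $\theta$. Use
$C_0\|\bw\|\|\br\|\le\frac\varepsilon8\|\bw\|^2
+\frac{2C_0^2}{\varepsilon}\|\br\|^2$, and define $\theta$ by
$\theta\gamma=\frac\varepsilon2+\frac{2C_0^2}{\varepsilon}$. After shrinking
$\mathcal B$, we obtain
\begin{equation}
\label{eq:decay}
\dot V\le-\tfrac\varepsilon4\|\bw\|^2\qquad\text{on }\mathcal B .
\end{equation}

\medskip
\noindent\emph{Step 4: Integration.}
Let $d:=\dist(\bxi(0),\mathcal E^\star)\le\|\bxi(0)-\bxi^\star\|$. The functions
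$\by$ and $\bu$ are affine and vanish on $\mathcal E^\star$, and
$\|\br\|\le C\|\be\|$. Hence $\|\bw(0)\|\le Cd$. By \eqref{eq:decay},
$\dot V\le-2\beta V$ for some $\beta>0$. As long as the solution stays in
$\mathcal B$, \eqref{eq:speed} now gives
\[
\|\bw(t)\|+\|\dot\bxi(t)\|\le Ce^{-\beta t}d,
\qquad\text{and so}\qquad
\|\bxi(t)-\bxi^\star\|\le(1+C/\beta)\|\bxi(0)-\bxi^\star\| .
\]
If $\bxi(0)$ is close enough to $\bxi^\star$, the solution thus never reaches the
boundary of $\mathcal B$, and these bounds hold for all $t\ge0$. Integrating
$\dot\bxi$ over $[t,\infty)$ shows that a limit $\bar\bxi$ exists and that
\eqref{eq:main} holds with $c=C/\beta$. Finally, $\bw=\zero$ at $\bar\bxi$. By
\eqref{eq:speed}, $\bar\bxi$ is an equilibrium with primal part $\bx^\star$, that
is, $\bar\bxi\in\mathcal E^\star$.\qed

\section{Proof of Theorem~\ref{thm:global}}
\label{app:global}

Call $\bd$ \emph{inward} at $\bx\in\Sg^\star$ if
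$\bG_{\mathcal A(\bx)}(\bx)\bd<\zero$. In that case $\bx+s\bd\in\Sg^\star$ for all
small $s\ge0$.

\medskip
\noindent\emph{Step 1: The sublevel sets of $\Phi$ in
$\Sg^\star\times\R^p\times\R^m_{\ge0}$ are compact.}
Given $\bx\in\Sg^\star$, let $\bq$ minimize the coercive function
$\|\bh(\bq)\|+\frac{\sigma_h}2\|\bq-\bx\|$ over $\Sg^\star$. Suppose that
$\bh(\bq)\ne\zero$. By Assumption~\ref{ass:bdry}, the vector
$\bd:=-\bH^\top\bh/\|\bH^\top\bh\|+\eta\bd_{\bq}$, evaluated at $\bq$, is inward
for $\eta>0$. Take $\eta$ so small that $\|\bd\|<2$. Along $\bd$, the first term
falls at the rate $\|\bH^\top\bh\|/\|\bh\|\ge\sigma_h$, while the second grows at
a rate less than $\sigma_h$. This contradicts minimality. So
$\bq\in\mathcal F^\star$, and comparison with the value at $\bx$ gives
$\|\bq-\bx\|\le2\|\bh(\bx)\|/\sigma_h$. Hence $\bx$ is bounded on each sublevel
set.

Suppose that $\|(\bz,\blam)\|\to\infty$ along a sequence in a sublevel set. Along
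a subsequence, $\bx\to\bar\bx\in\Sg^\star$ and $(\bz,\blam)/\|(\bz,\blam)\|$ tends
to a unit vector $(\bar\bz,\bar\blam)$ with $\bar\blam\ge\zero$. Since
$\vn-\bG^\top\blam$ and $\blam^\top\ba$ stay bounded, we have
$\bH^\top\bar\bz+\bG^\top\bar\blam=\zero$ and $\bar\blam^\top\ba=0$ at $\bar\bx$.
Thus $\bar\blam$ is supported on $\mathcal A(\bar\bx)$. The inner product with
$\bd_{\bar\bx}$ gives $\bar\blam=\zero$, and then Assumption~\ref{ass:reg} gives
$\bar\bz=\zero$, a contradiction. The sublevel sets are closed, so the claim
follows.

\medskip
\noindent\emph{Step 2: Continuity and existence.}
The sublevel sets of $E$ are projections of those of $\Phi$, so they are compact
and $E$ is lower semicontinuous. As a minimum of continuous functions, $E$ is
also upper semicontinuous. Along a convergent sequence of states, the multipliers
are thus bounded by Step~1, and their cluster points satisfy \eqref{eq:qp} at the
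limit. Hence $\bv^\star$ is continuous. It is also the limit of the inward
vectors $\bv^\star+\eta\bd_{\bx}$ as $\eta\downarrow0$. By Nagumo's theorem
\citep{Aubin1991}, a continuous vector field on a closed set that lies everywhere
in the contingent cone has a local solution in that set from each initial point.
So solutions exist, and continue as long as they stay bounded.

\medskip
\noindent\emph{Step 3: Dissipation.}
Fix a time $t$, write $\bv=\dot\bx(t)$, and take $\blam$ from
Assumption~\ref{ass:gcurv} at $\bxi(t)$. Then $E(\bxi(s))\le\Phi(\bxi(s),\blam)$
for all $s$, with equality at $s=t$. The upper right Dini derivative of $E$ is
therefore at most the derivative of $\Phi$ with $\blam$ frozen:
\[
D^+E\le-\bv^\top(\bQ+k_p\bH^\top\bH)\bv-\bv^\top\bH^\top\bK_i\bh
-\sum_j\lambda_j\alpha_j'(-g_j)\nabla g_j^\top\bv+\bh^\top\bK_i\bH\bv .
\]
The second and last terms cancel, and
$\lambda_j\nabla g_j^\top\bv=\lambda_ja_j\ge0$ by \eqref{eq:qp}. Since
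$\dot\bh=\bH\bv$, we get $D^+E\le-(k_p-\kappa)\|\dot\bh\|^2$. Hence the
continuous function $E(\bxi(t))+(k_p-\kappa)\int_0^t\|\dot\bh\|^2$ is
nonincreasing. It follows that $E$ is nonincreasing, that the solution is bounded
and global, and that $\int_0^\infty\|\dot\bh\|^2<\infty$.

\medskip
\noindent\emph{Step 4: Averaging.}
The inner product of the first equation in \eqref{eq:qp} with $\bv$ gives
$-\dot f=\|\bv\|^2+\blam^\top\ba+(\bz+k_p\bh)^\top\dot\bh$. Also
$\frac{\mathrm d}{\mathrm dt}(\bz^\top\bh)=\bh^\top\bK_i\bh+\bz^\top\dot\bh$.
Adding these identities, we find
\begin{equation}
\label{eq:average}
E\le\|\bv\|^2+\blam^\top\ba+\bh^\top\bK_i\bh
=\frac{\mathrm d}{\mathrm dt}\bigl(\bz^\top\bh-f\bigr)
-(2\bz+k_p\bh)^\top\dot\bh .
\end{equation}
By Step~3 and the Cauchy--Schwarz inequality,
\[
T\,E(\bxi(T))\le\int_0^TE\,\mathrm dt
\le C+C\int_0^T\|\dot\bh\|\,\mathrm dt\le C\bigl(1+\sqrt T\bigr).
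\]
This is the stated rate. Every cluster point of the bounded solution thus has
$E=0$, so its primal part lies in $\KKT\cap\Sg^\star$.\qed

\section{Proof of Theorem~\ref{thm:approx}}
\label{app:approx}

Keep the functions $\blam^\circ$, $\bv^\circ$, $\bw$ and $V$ of
Appendix~\ref{app:local}, and put $\bl:=\blam-\blam^\circ(\bxi)$. We work on a
closed ball around $\bxi^\star_{\mathrm D}$ on which $\bxi\in\mathcal B$,
$\blam_\Act>\zero$ and $\|\bl\|\le1$. No constant below depends on $\tau$, and
derivatives are taken almost everywhere.

Now $\dot\bx=\bv^\circ-\bG^\top\bl$, so $\dot\bxi$ differs from the velocity of
\eqref{eq:flow} by at most $C\|\bl\|$. Since $\|\nabla_{\bxi}V\|\le C\|\bw\|$,
the bounds \eqref{eq:speed} and \eqref{eq:decay} become
\begin{equation}
\label{eq:pert}
\|\dot\bxi\|\le C\bigl(\|\bw\|+\|\bl\|\bigr),\qquad
\dot V\le-\tfrac\varepsilon4\|\bw\|^2+C\|\bw\|\|\bl\| .
\end{equation}
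The projection in \eqref{eq:aflow} changes entry $j$ only if $\lambda_j=0$, in
which case $j\notin\Act$ and $\ell_j=0$. Therefore
\[
\tau\,\bl^\top\dot\blam=\bl^\top(\bG\dot\bx-\ba)
=-\|\bG^\top\bl\|^2+\sum_{j\notin\Act}\ell_j\bigl(\nabla g_j^\top\bv^\circ-a_j\bigr).
\]
For $j\notin\Act$ we have $\ell_j=\lambda_j\in[0,1]$. By \eqref{eq:strict} and
compactness, the sum is thus at most $-c_1\sum_{j\notin\Act}\ell_j^2$ for some
$c_1>0$. Since $\bG_\Act$ has full row rank on $\mathcal B$, we also have
$\|\bl\|^2\le C\bigl(\|\bG^\top\bl\|^2+\sum_{j\notin\Act}\ell_j^2\bigr)$. Hence
$\tau\,\bl^\top\dot\blam\le-\sigma\|\bl\|^2$ for some $\sigma>0$. Together with
\eqref{eq:pert} and $\|\dot\bl-\dot\blam\|\le C\|\dot\bxi\|$, this yields
\[
\frac{\mathrm d}{\mathrm dt}\Bigl(V+\tfrac12\|\bl\|^2\Bigr)
\le-\tfrac\varepsilon4\|\bw\|^2+C\|\bl\|\bigl(\|\bw\|+\|\bl\|\bigr)
-\frac\sigma\tau\|\bl\|^2
\le-\tfrac\varepsilon8\bigl(\|\bw\|^2+\|\bl\|^2\bigr)
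\]
for all $\tau\le\tau^\ast:=\sigma/(C+2C^2/\varepsilon+\varepsilon/8)$.

On the ball, $(\bw,\bl)$ is Lipschitz. It vanishes at the points of
$\mathcal E^\star_{\mathrm D}$, by \eqref{eq:set} and Step~1 of
Appendix~\ref{app:local}. For an initial state within half the radius, the
distance $d:=\dist(\bxi_{\mathrm D}(0),\mathcal E^\star_{\mathrm D})$ is
determined by points of the ball, so $\|\bw(0)\|+\|\bl(0)\|\le Cd$. Consequently,
for some $\beta>0$,
\[
\|\bw(t)\|+\|\bl(t)\|+\|\dot\bxi(t)\|\le Ce^{-\beta t}d
\]
as long as the solution stays in the ball. Thus $\bxi$ and
$\blam=\blam^\circ(\bxi)+\bl$ move by at most $Cd$, and a solution that starts
close enough to $\bxi^\star_{\mathrm D}$ never leaves the ball. Integrating
$\dot\bxi$ over $[t,\infty)$ gives a limit $\bar\bxi$ and the asserted estimate,
with $\bar\bxi_{\mathrm D}=(\bar\bxi,\blam^\circ(\bar\bxi))$. At $\bar\bxi$ we
have $\bw=\zero$, so $\bar\bx=\bx^\star$ and $\bv^\circ=\zero$ by
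\eqref{eq:speed}. Then \eqref{eq:qp} shows that
$\bar\bxi_{\mathrm D}\in\mathcal E^\star_{\mathrm D}$.\qed

\end{document}
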